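# ON FOLLOWING THE PENALTY PATH OF THE ELASTIC MODE: PSPACE-COMPLETENESS FOR WELL-CONDITIONED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the elastic mode for mathematical programs with complementarity constraints (MPCCs) when the penalty parameter is increased gradually. We consider the problem of finding the point of the set $0\le y\perp w\ge0$ nearest to a given point in an ellipsoidal norm, and we assume that the penalty problems have a continuous path of strongly regular local minima. For every fixed $\kappa>1$, we prove that deciding whether this path ends at a global minimum is PSPACE-complete for Hessians of condition number at most $\kappa$. The hard instances have exactly four local minima, all computable in polynomial time. On these instances the elastic mode with exponentially small increments returns the end of the path, whichever warm-started descent method solves its subproblems. We also show that the final value is at most $(\kappa+1)/2$ times the optimal one, and that it is PSPACE-hard to tell a ratio of $1$ from a ratio of at least $1+(\kappa-1)^2/(16\kappa)$.

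## 1. Introduction.

The elastic mode solves an MPCC by penalizing the violation of complementarity and raising the penalty parameter until the violation disappears. Anitescu [2] showed that a finite parameter suffices near a solution with Lagrange multipliers and quadratic growth. He also proved that accumulation points are C-stationary when the constraints have the mixed P property. Stronger stationarity properties follow from linear independence and second-order conditions [3, 11], and the dependence of solutions on the parameter has been analyzed near a solution of the MPCC [17].

These results do not say which local minimum is selected. In [2, Section 3.2] it is shown, under regularity assumptions, that a minimum requiring a very large penalty is shallow. The recommendation drawn there is to keep the penalty moderate and to avoid raising it aggressively. In this work we ask what this recommendation can guarantee, and whether its outcome can be obtained by some faster procedure.

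We take a favorable setting. The objective is a strongly convex quadratic, and the only constraints are $0\le y\perp w\ge0$. The penalty problem is convex for small values of the parameter $c$, so the starting point is canonical. We assume that this point continues, for all $c\ge0$, along a continuous path of strongly regular local minima. Such a path has no jumps, bifurcations or turning points. For Hessians of condition number at most $\kappa$, we prove the following.

1. The path ends at a feasible point whose value is at most $(\kappa+1)/2$ times the optimal value. Values are measured from the unconstrained minimum.
2. For every fixed $\kappa>1$, it is PSPACE-complete to decide whether the path ends at a global minimum. Hardness persists when the MPCC has only four local minima, all known, and the alternative is a loss by a factor of at least $1+(\kappa-1)^2/(16\kappa)$.
3. On the hard instances, the elastic mode with sufficiently small increments returns the end of the path, for every warm-started descent solver.

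Thus the bound in item 1 is optimal up to a factor of 8. Moreover, unless P = PSPACE, no polynomial-time method reproduces the result of increasing the penalty gradually.

The closest earlier lower bounds are of three kinds. First, solution paths of convex parametric quadratic programs can have exponentially many pieces [9, 15]. Any given point of such a path is nevertheless computable in polynomial time, and the path of the parametric simplex rule is similarly tractable [1]. Second, finding some stationary point of a box-constrained quadratic program is CLS-complete [7]. That problem has short certificates, which ours does not unless NP = PSPACE. Third, PSPACE-completeness is known for the outcome of local search [16], of certain pivoting rules [1, 8], and of homotopy methods for fixed points and equilibria [10]; see also [5] for online gradient descent. The paths in [10] are not required to be monotone in the parameter or to consist of minima. To our knowledge, hardness was not known for a path of strongly regular minima of a quadratic program depending linearly on one increasing parameter.

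Our construction borrows several ideas. Driving a symmetric network by an exponentially long clock is the method of Šíma and Orponen [19] for Hopfield networks. Storing bits in slowly modulated double wells goes back to [12], and erasing them by reversing a computation to [4]. We use the reversible simulation of [14] (see also [6]), the folding construction of sawtooth functions [20], and geometrically decreasing weights on gates, as in [7]. The task here is to drive all of this by the single term $c\,y^Tw$, with a Hessian close to the identity, without ever losing strong regularity.

The rest of this section fixes the definitions. Section 2 proves the positive results. Section 3 encodes a computation in a network of latches, and Section 4 embeds that network in an MPCC. Section 5 derives the lower bounds.

### 1.1. The Problem and Its Elastic Mode.

For $z=(y,w)\in\mathbb R^m\times\mathbb R^m$, consider

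$$
\text{(MPCC)}\qquad \min_z\ f(z)=\tfrac12(z-z^\circ)^TH(z-z^\circ)\quad\text{subject to}\quad z\ge0,\quad q(z)=y^Tw\le0 .
$$

The matrix $H$ is symmetric positive definite, with extreme eigenvalues $\mu\le L$. The optimal value is $f^*$. The gradients of the bound constraints are orthonormal. After introducing the parameter $x=y-w$ and changing signs, (MPCC) belongs to the mixed P class of [2, Section 4], with partition $[I\ \ {-I}]$.

The elastic subproblem minimizes $f(z)+c\zeta$ subject to $z\ge0$, $\zeta\ge0$ and $q(z)\le\zeta$. Eliminating $\zeta$ gives

$$
\min_{z\ge0}\ F_c(z)=f(z)+c\,q(z),\qquad \nabla^2F_c=H+cJ,\qquad J=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.\tag{1.1}
$$

A point $z\ge0$ is *stationary* for $F_c$ if $\nabla F_c(z)\ge0$ and $z^T\nabla F_c(z)=0$. It is *feasible* if $q(z)=0$. A feasible stationary point remains stationary when $c$ increases, because $Jz\ge0$ and $z^TJz=0$.

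A *descent solver* started at $\bar z\ge0$ returns a stationary point in the connected component of $\{z\ge0: F_c(z)\le F_c(\bar z)\}$ that contains $\bar z$. Since $F_c$ is quadratic, a step in the orthant stays in this component if it has nonpositive initial slope and does not increase $F_c$. Table 1.1 gives the algorithm of [2, Table 4.1] with warm starts.

> Input: $c_0\in(0,\mu)$, an increment $K>0$, and a point $z\ge0$.
>
> For $c=c_0,\ c_0+K,\ c_0+2K,\dots$: replace $z$ by the output of a descent solver for $F_c$ started at $z$. Return $z$ as soon as $q(z)=0$.

TABLE 1.1. *The elastic mode with warm starts.*

### 1.2. Regular Penalty Paths.

A stationary point $z$ of $F_c$ has *margin* $\omega>0$ if there is an index set $\mathcal I$ such that

$$
(H+cJ)_{\mathcal I\mathcal I}\succeq\omega I,\qquad \partial_jF_c(z)\ge\omega\quad\text{for } j\notin\mathcal I.\tag{1.2}
$$

Having a positive margin is the strong second-order sufficient condition for (1.1), which implies strong regularity [18].

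A *regular path* is a continuous map $c\mapsto z(c)$ on $[0,\infty)$ such that each $z(c)$ is stationary for $F_c$ with some positive margin. Its existence is a hypothesis in Section 2, and we prove it for the instances that we construct. Norms are Euclidean, and $x^+=\max\{x,0\}$.

## 2. Properties of Regular Paths.

In this section we assume that (MPCC) has a regular path $z(c)$.

### 2.1. Uniqueness and Structure.

For an index set $\mathcal I$, let $z^{\mathcal I}(c)$ solve $\partial_jF_c(z)=0$ for $j\in\mathcal I$ and $z_j=0$ for $j\notin\mathcal I$. The entries of $z^{\mathcal I}(c)$ and of $\nabla F_c(z^{\mathcal I}(c))$, as well as $\det(H+cJ)_{\mathcal I\mathcal I}$, are rational functions of $c$. Consider those that are not identically zero, for all $\mathcal I$. Their positive zeros and poles, together with $0$, are the *breakpoints*. There are finitely many.

LEMMA 2.1.

1. *A continuous curve of stationary points, defined on an interval of parameters, that agrees with $z(c)$ at one parameter agrees with it on the whole interval. In particular, the regular path is unique.*
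2. *On each open interval without breakpoints, $z(c)=z^{\mathcal I}(c)$ for some $\mathcal I$.*
3. *The point $z(L)$ is feasible, and the path is constant once it is feasible.*

**Proof** Fix $c$, and take $\mathcal I$ from (1.2). For $c'$ near $c$, every stationary point of $F_{c'}$ near $z(c)$ vanishes outside $\mathcal I$. The function $F_{c'}$ is strictly convex in the variables of $\mathcal I$, so there is at most one such point. The set of parameters at which the two curves agree is therefore open, and it is also closed. Since $F_0$ has only one stationary point, part 1 follows.

For part 2, choose $c$ in the interval and let $\mathcal I$ be the support of $z(c)$. Then $z(c)=z^{\mathcal I}(c)$. None of the rational functions changes sign on the interval, so $z^{\mathcal I}$ is stationary throughout it, and part 1 applies.

If $y_k(c),w_k(c)>0$, then both indices belong to the set in (1.2). The direction that raises $y_k$ and lowers $w_k$ by one unit has curvature at most $2L-2c$, and hence $c<L$. The last assertion follows by applying part 1 to a constant curve. ⋄

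We call $z^\infty=z(L)$ the *end of the path*.

### 2.2. The Value at the End of the Path.

THEOREM 2.2. *If (MPCC) has a regular path and $L/\mu\le\kappa$, then $f(z^\infty)\le\frac{\kappa+1}{2}f^*$.*

**Proof** Let $V(c)=F_c(z(c))$. By Lemma 2.1, $V'(c)=q(z(c))$ except at the breakpoints.

If $y_k,w_k>0$ at $z(c)$, then $\partial f/\partial y_k=-cw_k$ and $\partial f/\partial w_k=-cy_k$. Consequently $\|\nabla f\|^2\ge2c^2q$ at $z(c)$. Since $f=\frac12\nabla f^TH^{-1}\nabla f\ge\|\nabla f\|^2/(2L)$, we obtain $V\ge cq\,(1+c/L)$. Therefore

$$
\frac{d}{dc}\left[V(c)\Big(\frac1c+\frac1L\Big)\right]=\frac{cq\,(1+c/L)-V}{c^2}\le0 .
$$

Comparing $c=L$ with $c=\mu$ gives $V(L)\le\frac12(L/\mu+1)V(\mu)$. The function $F_\mu$ is convex, so $z(\mu)$ minimizes it over the orthant, and $V(\mu)\le f^*$. Finally, $V(L)=f(z^\infty)$. ⋄

### 2.3. Finite Increments.

LEMMA 2.3. *Let $\omega\le1\le\Lambda$. Assume that, for $0\le c\le L+1$, the point $z(c)$ has margin $\omega$, and that $\|z(c)\|\le\Lambda$ and $\|H+cJ\|\le\Lambda$. If $K<\omega^3/(16\Lambda^4)$, then the algorithm of Table 1.1 returns $z^\infty$ for every descent solver.*

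**Proof** Put $\rho=\omega/(4\Lambda)$. Let $z=z(c)+e\ge0$ with $\|e\|\le\rho$. Split $e=e'+e''$ into its parts inside and outside the set $\mathcal I$ of (1.2). Then

$$
\nabla F_c(z(c))^Te\ge\omega\|e''\|,\qquad e^T(H+cJ)e\ge\omega\|e'\|^2-3\Lambda\rho\|e''\| .
$$

Since $\|e''\|\le1/4$, these inequalities give

$$
\nabla F_c(z)^Te\ge\omega\|e\|^2,\qquad F_c(z)-F_c(z(c))\ge\tfrac\omega2\|e\|^2.\tag{2.1}
$$

By the first inequality, $z(c)$ is the only stationary point of $F_c$ within distance $\rho$.

For $c'$ near $c$, apply the same inequality to $z=z(c')$ and use $\nabla F_{c'}(z(c'))^Te\le0$. This gives $\|z(c')-z(c)\|\le\Lambda|c'-c|/\omega$. Since this holds near every $c$, it holds on all of $[0,L+1]$.

The first subproblem is strictly convex, so its solution is $z(c_0)$. Suppose that the algorithm has reached $z(c)$ without stopping, and let $c'=c+K$. Then $c'\le L+1$ and $\|z(c')-z(c)\|<\rho$. By (2.1), $F_c(z(c))\le F_c(z(c'))$, and thus

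$$
F_{c'}(z(c))-F_{c'}(z(c'))\le Kq(z(c))\le K\Lambda^2/2<\omega\rho^2/2 .
$$

By (2.1) at $c'$, the level set of $F_{c'}$ determined by $z(c)$ misses the sphere of radius $\rho$ about $z(c')$. The solver must therefore return $z(c')$. Induction and Lemma 2.1 complete the proof. ⋄

## 3. Reversible Networks of Latches.

### 3.1. Runs and Clocks.

A *network* of $M$ latches consists of a symmetric matrix $W\in\mathbb Z^{M\times M}$ with zero diagonal, a vector $h\in\mathbb Z^M$, and a distinguished output latch $o$. A state is a vector $v\in\{-1,0,1\}^M$. Latch $i$ is *off* if $v_i=0$ and *on* otherwise. Its *field* is $h_i+(Wv)_i$.

A *move* selects a latch whose field is nonzero and changes its value from $0$ to the sign of the field, or from the sign of the field to $0$. The field does not depend on the latch itself, so the reverse of a move is a move.

A *run* is a sequence of states $v^0,\dots,v^T$, joined by moves, such that $v^0=0$ and only $o$ is on in $v^T$. Its *result* is $\tau=v^T_o\in\{-1,1\}$.

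The *schedule* of a run is the function $D:\mathbb R\to[-1,1]^M$ with

$$
D_i(j)=2|v_i^j|-1,\qquad j=0,\dots,T,
$$

that is affine between consecutive integers and constant on $(-\infty,0]$ and on $[T,\infty)$. It records which latches are on, but not their signs.

A *clock* for the run is a list of affine functions $\ell_1,\dots,\ell_N$ and $d_1,\dots,d_M$, with rational coefficients, such that for every real $t$ the recursion

$$
g_0=t,\qquad g_k=\ell_k(g_0,\dots,g_{k-1})^+,\quad k=1,\dots,N,\tag{3.1}
$$

gives $d_i(g_0,\dots,g_N)=D_i(t)$ for all $i$.

### 3.2. Simulation of Polynomial Space.

LEMMA 3.1. *Let $\mathcal L$ be a language in PSPACE. From a string $\xi$ one can compute in polynomial time a network, the length $T$ in binary of a run of that network, and a clock for the run, such that the result is $1$ if and only if $\xi\in\mathcal L$.*

**Proof: A reversible computation.** We use the tree traversal of [14]. Take a deterministic polynomial-space machine that decides $\mathcal L$ and makes at least one step. Form the simple undirected graph that joins each configuration within the space bound to its successor. Neighbors can be listed in polynomial time. The component of the initial configuration is a tree with exactly one halting configuration.

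Map each directed edge $(X,Y)$ to $(Y,X')$, where $X'$ follows $X$ in the cyclic lexicographic order of the neighbors of $Y$. This is a permutation, and the directed edges of a tree form one of its cycles. Encode directed edges by $r$ bits, and let the permutation fix all other strings.

Append a counter modulo $2^{r+1}$ that is incremented whenever the current edge points to an accepting configuration. We obtain a permutation $\Pi$ of bit strings such that circuits for $\Pi$ and $\Pi^{-1}$ can be constructed in polynomial time. Let $x_0$ consist of an edge at the initial configuration and a zero counter. Then $\xi\in\mathcal L$ if and only if the counter of $\Pi^{2^r}(x_0)$ is nonzero.

**Proof: The network.** Represent true and false by $1$ and $-1$. We use two registers of latches, $A$ and $B$, and the one-latch register $o$. Register latches have $h_i=0$, and there are no weights between them.

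Let $C$ be a circuit with a source register and a different target register. We build it from NAND gates and constants, with a distinct gate for each output, and we add one new latch for each gate. A constant has $h_i=\pm1$. A NAND gate has $h_i=1$, and each of its two input wires contributes $-1$ to the corresponding weight. Each output gate is joined to its target latch with weight $1$.

The operation $[C]$ has three stages:

- switch on the gates in topological order;
- switch each latch of the target, on if it is off and off if it is on;
- switch off the gates in reverse order.

Suppose that all gates are off, that the source holds $x$, and that the target is either entirely off or holds $C(x)$. We check that every step of $[C]$ is a move.

When a gate is switched, its inputs are on and its successors are off. Its bias and inputs contribute a nonzero integer whose sign is its correct value; for NAND this integer is $1-x_1-x_2$. Its target latch, if any, contributes either zero or the same sign. When a target latch is switched, its only neighbor that is on is its output gate. Hence $[C]$ exchanges the two states of the target, off and $C(x)$.

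Using separate gates for the four circuits, define a *period* to be

$$
[\Pi:A\to B],\quad[\Pi^{-1}:B\to A],\quad[\mathrm{id}:B\to A],\quad[\mathrm{id}:A\to B].
$$

It transforms $(A,B)=(x,\text{off})$ into $(\Pi(x),\text{off})$. The run has five segments:

1. Write $x_0$ into $A$ with a constant circuit.
2. Perform $2^r$ periods.
3. Write into $o$ whether the counter in $A$ is nonzero.
4. Reverse segment 2.
5. Reverse segment 1.

The only neighbor of $o$ is a gate used in segment 3, so $o$ does not affect the last two segments. At the end only $o$ is on, and it has the required sign.

**Proof: The clock.** Minima and maxima can be expressed through positive parts. Thus (3.1) can compute the projection $t_\nu$ of $t$ onto the time interval $[T_{\nu-1},T_\nu]$ of segment $\nu$. We have

$$
D(t)=D(0)+\sum_{\nu=1}^5\big(D(t_\nu)-D(T_{\nu-1})\big),
$$

so it suffices to treat each segment separately. Segments 1, 3 and 5 have polynomial length, and their schedules are known without performing the computation.

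On segments 2 and 4 the schedule is periodic, with a known period of polynomial length $P\ge2$. Measuring time from the start of the segment,

$$
D(t)=\sum_{j=0}^{P-1}D(j)\,\big(1-\operatorname{dist}(t+P-j,\,P\mathbb Z)\big)^+ .
$$

For $x\in[0,P2^{r+1}]$, apply $x\mapsto\min\{x,P2^k-x\}$ successively for $k=r+1,r,\dots,0$. Each step preserves the distance to $P\mathbb Z$. The final number lies in $[0,P/2]$, so it equals that distance. This gives a clock of polynomial size. ⋄

## 4. Embedding a Run in a Penalty Path.

Fix a rational $\kappa>1$. Throughout this section we are given a network, the length $T$ of a run with result $\tau$, and a clock for the run. Let $n$ be the total bit size of the network, $T$ and the clock. The construction uses only these data.

### 4.1. The Objective Function.

Define

$$
a=\frac{\kappa-1}{4},\qquad b=1+3a,\qquad c_+=1+\frac{2a}{1+a},\qquad c_-=1+2a,\qquad S(c)=\frac{2b}{b+c}.
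$$

Let $c_1$ and $c_2$ divide $[1,c_+]$ into three equal parts, so that $1<c_1<c_2<c_+<c_-$. Let $t(s)$ be the affine function with $t(S(c_1))=0$ and $t(S(c_2))=T$. The function $t(S(c))$ is increasing in $c$.

The *core* consists of a complementary pair $(y_0,w_0)$ and a variable $p\ge0$. With $s=y_0+w_0$ and $u=y_0-w_0$, its objective is

$$
f_0=\frac b4(s-2)^2+\frac14u^2+\frac12p^2+\frac a2(p-u)^2 .
$$

In the variables $(y_0,w_0,p)$ its Hessian has eigenvalues $1,b,b$. Since $y_0w_0=(s^2-u^2)/4$,

$$
f_0+cy_0w_0=\frac b4(s-2)^2+\frac c4s^2+\frac{c_+-c}{4}u^2+\frac{1+a}{2}\Big(p-\frac{au}{1+a}\Big)^2.\tag{4.1}
$$

When $p=0$, the last two terms add up to $(c_--c)u^2/4$.

The minimum of $f_0$ on the face $w_0=0$ of the orthant has $s=S(c_+)$. On the face $y_0=0$, and on the face $w_0=p=0$, it has $s=S(c_-)$ and $p=0$. The corresponding values are

$$
f_+=\frac{bc_+}{b+c_+}=\frac{b}{2+a},\qquad f_-=\frac{bc_-}{b+c_-}=\frac{b(1+2a)}{2+5a}.\tag{4.2}
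$$

The sum $s$ will drive the clock. The difference $u$ will stay near zero until the run is over, and its sign will then be decided by the result.

Let $\delta>0$ be small. We add the following nonnegative variables of (MPCC):

- a variable $\delta^kg_k$ for each $k=1,\dots,N$;
- a complementary pair $(\delta^{N+1}\alpha_i,\ \delta^{N+1}\beta_i)$ for each latch $i$;
- *idle* variables $\iota_0,\dots,\iota_N$, which are the complementary partners of $p$ and of the $\delta^kg_k$.

There are $m=N+M+2$ pairs. We write formulas in the rescaled quantities $g_k,\alpha_i,\beta_i$, but norms, Hessians and margins always refer to the variables of (MPCC). With $g_0=t(s)$ and $v=\alpha-\beta$, define

$$
\begin{aligned}
f={}&f_0+\sum_{k=0}^N\Big(\tfrac12\iota_k^2+\delta\iota_k\Big)+\sum_{k=1}^N\delta^{2k}\Big(\tfrac12g_k^2-g_k\,\ell_k(g_0,\dots,g_{k-1})\Big)\\
&+\delta^{2N+2}\sum_{i=1}^M\Big(\tfrac12\alpha_i^2+\tfrac12\beta_i^2-(\alpha_i+\beta_i)\,d_i(g)\Big)\\
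&-\delta^{2N+3}\Big(\tfrac12v^TWv+h^Tv\Big)-\delta^{2N+4}\,u\,v_o+\text{const}.
\end{aligned}\tag{4.3}
$$

We write $O(\delta^k)$ for a quantity bounded in absolute value by $2^{\mathrm{poly}(n)}\delta^k$, where the polynomial depends only on $\kappa$. Each smallness requirement below asks that a quantity $O(\delta)$ be less than a positive constant depending only on $\kappa$. We can therefore meet all of them with $\delta=2^{-\mathrm{poly}(n)}$, and we fix such a $\delta$. The coefficients of $f$ are then computable in polynomial time. We set

$$
\omega=\delta^{2N+6}.
$$

Let $\hat z$ collect the variables of (MPCC) outside the core. Inspection of (4.3) shows that

$$
f=f_0+\tfrac12\|\hat z\|^2+\big(\text{a quadratic polynomial with coefficients }O(\delta)\big)+\text{const}.\tag{4.4}
$$

The eigenvalues of $H$ therefore lie in $[1-O(\delta),\,b+O(\delta)]$. Since $b<\kappa$, we have $L/\mu\le\kappa$. We choose the constant so that the unconstrained minimum of $f$ is zero. This constant is $O(\delta)$, and $f$ has the form required in (MPCC).

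### 4.2. Minima on Faces.

For $\sigma\in\{-1,1\}^M$, let $\mathcal F_\sigma$ be the face of the orthant on which the idle variables vanish, $\beta_i=0$ if $\sigma_i=1$, and $\alpha_i=0$ if $\sigma_i=-1$. We call these variables *fixed* and the others *free*. On $\mathcal F_\sigma$ we have $q=y_0w_0$. The derivative of $F_c$ with respect to an idle variable is at least $\delta$ on the whole orthant.

LEMMA 4.1. *The Hessian of $F_c$ in the free variables of $\mathcal F_\sigma$ is at least $\omega I$ for $0\le c\le c_+-\delta^{2N+5}$. If $p$ is also fixed at zero, the same holds for $0\le c\le c_--\delta^{2N+5}$.*

**Proof** Use $s,u$ in place of $y_0,w_0$. By (4.1), the block of $(u,p)$, or of $u$ alone in the second case, is bounded below by a positive constant times $\delta^{2N+5}$. The block of $s$ and the remaining free variables is bounded below by a positive constant.

The only term of (4.3) that couples the two blocks is $\delta^{2N+4}uv_o=\pm\delta^{N+3}uZ$, where $Z$ is the free variable of latch $o$. For any constant $\epsilon>0$, its absolute value is at most $\epsilon Z^2+\delta^{2N+6}u^2/(4\epsilon)$. Taking $\epsilon$ small shows that the whole Hessian is bounded below by a positive constant times $\delta^{2N+5}$. This exceeds $\omega$. ⋄

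Put $\psi_i=h_i+(Wv)_i$ for $i\ne o$, and $\psi_o=h_o+(Wv)_o+\delta u$. On $\mathcal F_\sigma$, the derivatives of $F_c$ with respect to the free and the fixed variable of latch $i$ are, respectively,

$$
\delta^{N+1}\big(|v_i|-d_i-\delta\sigma_i\psi_i\big)\qquad\text{and}\qquad\delta^{N+1}\big(c|v_i|-d_i+\delta\sigma_i\psi_i\big).\tag{4.5}
$$

LEMMA 4.2. *Let $c\ge0$. Let $z$ minimize $F_c$ on $\mathcal F_\sigma$, possibly with some core variables also fixed at zero. Then $\|z\|=O(1)$, and*

$$
d_i=D_i(t(s))+O(\delta),\qquad v_i=\sigma_iD_i(t(s))^++O(\delta).\tag{4.6}
$$

*In addition, the following statements hold.*

1. *If $d_i\le-1/2$, then both variables of latch $i$ vanish, and both derivatives (4.5) are at least $\omega$.*
2. *If $d_i\ge1/2$ and $c\ge c_1$, then the second derivative in (4.5) is at least $\omega$.*
3. *If $y_0w_0=0$, then $s=S(c_+)+O(\delta)$ or $s=S(c_-)+O(\delta)$. Otherwise $s=S(c)+O(\delta)$.*

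**Proof** The face contains the origin, so $f(z)\le F_c(z)\le f(0)$. By (4.4), $\|z\|=O(1)$. In particular, $g_0$ and $u$ are $O(1)$.

Let $X$ be the largest of $1$, the $g_k$ with $k\ge1$, and the $|v_i|$. Stationarity in the free variables outside the core gives

$$
g_k=\big(\ell_k(g_0,\dots,g_{k-1})+O(\delta^2)X\big)^+,\qquad |v_i|=(d_i+\delta\sigma_i\psi_i)^+,\tag{4.7}
$$

where $\psi_i=O(1)X$. There are polynomially many steps in this recursion, and each multiplies bounds by at most $2^{\mathrm{poly}(n)}$. Induction on $k$ thus gives $X\le O(1)+O(\delta)X$, and so $X=O(1)$. A second induction, comparing (4.7) with (3.1), gives (4.6).

Part 1 follows from (4.5) and (4.7). In part 2, the expression in parentheses in (4.5) equals $(c-1)d_i+(c+1)O(\delta)$, which is bounded below by a positive constant.

By (4.4), the terms of $f$ other than $f_0$ contribute $O(\delta)$ to the gradient in the core variables. If $y_0w_0=0$, then $z$ minimizes $f$ on the subface where $y_0=0$ or on the one where $w_0=0$. By strong convexity, its core is within $O(\delta)$ of the corresponding minimum of $f_0$, listed before (4.2). If $y_0w_0>0$, stationarity in $s$ gives $b(s-2)+cs=O(\delta)$. This proves part 3. ⋄

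### 4.3. The Local Minima.

LEMMA 4.3. *The program (MPCC) with objective (4.3) has exactly four local minima $z^{\pm,\pm}$, indexed by the signs of $u$ and $v_o$. They are computable in polynomial time. The point $z^{+,+}$ is the unique global minimum, $f^*>0$, and*

$$
f(z^{-,-})\ge\Big(1+\frac{(\kappa-1)^2}{16\kappa}\Big)f^* .
$$

**Proof** At a local minimum the idle variables vanish, since decreasing one preserves feasibility and lowers $f$. By convexity, every local minimum is therefore the minimum of $f$ on a face $\mathcal F_\sigma\cap\{w_0=0\}$ or $\mathcal F_\sigma\cap\{y_0=0\}$.

Apply Lemma 4.2 with $c=0$ to the minimum on any such face. Since $c_\pm>c_2$, we have $t(s)>T$. Hence $|v_o|=1+O(\delta)$, and all other latches vanish with positive derivatives. Two such minima with the same $\sigma_o$ and the same fixed core variable lie in each other's faces, so they coincide. This leaves four distinct points. Each solves a convex quadratic program, and so is computable in polynomial time [13].

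Each of the four points is stationary for $f$ on the larger face that fixes only the vanishing member of $(y_0,w_0)$ and the vanishing variable of latch $o$. It therefore minimizes $f$ on that face. The face contains all nearby feasible points, so the point is a local minimum of (MPCC).

By (4.2) and (4.4), $f(z^{+,\pm})=f_++O(\delta)$ and $f(z^{-,\pm})=f_-+O(\delta)$. Moreover,

$$
\frac{f_-}{f_+}=1+\frac{2a^2}{2+5a}=1+\frac{(\kappa-1)^2}{10\kappa+6}>1+\frac{(\kappa-1)^2}{16\kappa}.
$$

It remains to compare $z^{+,+}$ with $z^{+,-}$. All networks to which we apply this section have $h_o=0$, as in Lemma 3.1, and we make this a standing assumption of the section. Exchanging $\alpha_o$ and $\beta_o$ in $z^{+,-}$ then changes only the term $-\delta^{2N+4}uv_o$, and lowers it. Hence the global minimum is $z^{+,+}$. ⋄

### 4.4. The Path.

THEOREM 4.4. *The program (MPCC) with objective (4.3) has a regular path with margin $\omega$ and $\|z(c)\|=O(1)$ for all $c\ge0$. When $t(S(c))=j\in\{0,\dots,T\}$, the signs of $v$ at $z(c)$ are those of the state $v^j$. The path ends at $z^{+,+}$ if $\tau=1$, and at $z^{-,-}$ if $\tau=-1$.*

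**Proof** On successive intervals we define $z(c)$ as the minimum of $F_c$ on a face covered by Lemma 4.1. This minimum is unique and continuous in $c$. To show that it is stationary on the orthant with margin $\omega$, it suffices to check that the derivatives in the fixed variables are at least $\omega$. For idle variables this is already known. We must also check that the pieces agree at their common endpoints.

*The run.* For $c\le c_2$, the function (4.1) is uniformly strongly convex, with minimum at $s=S(c)$, $u=p=0$. By (4.4), the minimum of $F_c$ on any $\mathcal F_\sigma$ has $s=S(c)+O(\delta)$. Thus (4.6) holds with $t(S(c))$ in place of $t(s)$.

For $0\le c\le c_1$, choose any $\sigma$. All $d_i$ equal $-1+O(\delta)$, and part 1 of Lemma 4.2 applies.

Next, consider the interval on which $j\le t(S(c))\le j+1$, where $0\le j<T$. Let $i$ be the latch that moves between $v^j$ and $v^{j+1}$. Choose $\sigma$ to agree with the nonzero entries of both states.

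For $l\ne i$, we have $d_l=\pm1+O(\delta)$ and $v_l=v^j_l+O(\delta)$. Parts 1 and 2 of Lemma 4.2 cover these latches.

The field of latch $i$ in $v^j$ is a nonzero integer of sign $\sigma_i$. Since $W_{ii}=0$, it follows that $\sigma_i\psi_i\ge1-O(\delta)\ge1/2$. By (4.7) and $c>1$,

$$
c|v_i|-d_i+\delta\sigma_i\psi_i\ \ge\ |v_i|-d_i+\delta\sigma_i\psi_i\ \ge\ 2\delta\sigma_i\psi_i\ \ge\ \delta.\tag{4.8}
$$

By (4.5), the fixed variable of the moving latch has derivative at least $\delta^{N+2}\ge\omega$ throughout the move.

At an integer time $j$, the sign vectors used on the two adjacent intervals differ only at latches that are off in $v^j$. These latches vanish in both minima, by part 1 of Lemma 4.2. The minima therefore lie in each other's faces and coincide. Together with (4.6), this also proves the assertion about the signs of $v$.

*The choice of a minimum.* Keep the last $\sigma$, which has $\sigma_o=\tau$. Define

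$$
(\mathcal G,c_*)=\begin{cases}(\mathcal F_\sigma,\ c_+)&\text{if }\tau=1,\\ (\mathcal F_\sigma\cap\{p=0\},\ c_-)&\text{if }\tau=-1.\end{cases}
$$

For $c_2\le c\le c_*-\delta^{2N+5}$, let $z(c)$ minimize $F_c$ on $\mathcal G$. By part 3 of Lemma 4.2 and $S(c_-)>1$, we have $1\le s\le S(c_2)+O(\delta)$. Hence $t(s)\ge T-O(\delta)$. It follows that $d_o=1+O(\delta)$, that $v_o=\tau+O(\delta)$, and that $d_i=-1+O(\delta)$ for $i\ne o$. Parts 1 and 2 of the lemma cover all the latches.

We claim that $\tau u\ge0$. Suppose not. Then $p=0$, either by the definition of $\mathcal G$ or because a free $p$ equals $(au/(1+a))^+$. Exchanging $y_0$ and $w_0$ changes only the term $-\delta^{2N+4}uv_o$, and lowers it. This contradicts minimality.

If $y_0w_0=0$, then $\tau u=s\ge1$. If $y_0w_0>0$, then stationarity in $u$, together with (4.1) and the value of $p$, gives

$$
\tfrac12(c_*-c)\,u=\delta^{2N+4}v_o.\tag{4.9}
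$$

In both cases $\tau u$ is at least a positive constant times $\delta^{2N+4}$. When $\tau=-1$, the derivative in the additional fixed variable $p$ is $-au\ge\omega$. Thus $z(c)$ is stationary with margin $\omega$. At $c_2$ it agrees with the preceding piece, because $F_{c_2}$ has only one stationary point on $\mathcal F_\sigma$.

*Termination.* Let $\bar c=c_*-2\delta^{2N+5}$. If $y_0w_0>0$ at $z(\bar c)$, then (4.9) gives $|u|=|v_o|/\delta$, contradicting $\|z\|=O(1)$. Hence $z(\bar c)$ is feasible, and it is stationary for all $c\ge\bar c$. By strict convexity on $\mathcal G$, it equals $z(c)$ for $\bar c\le c\le c_*-\delta^{2N+5}$. We extend the path by this constant value.

For $c\ge c_*-\delta^{2N+5}$, the vanishing member of $(y_0,w_0)$ has derivative at least $(c-\bar c)s\ge\omega$, and the other derivatives do not decrease with $c$. Remove that member from the free variables. The remaining set $\mathcal I$ contains no complete pair, so $(H+cJ)_{\mathcal I\mathcal I}=H_{\mathcal I\mathcal I}\succeq\omega I$. The margin is therefore preserved.

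Finally, $z(\bar c)$ is stationary for $F_{\bar c}$. It lies in $\mathcal F_\sigma\cap\{w_0=0\}$ if $\tau=1$, and in $\mathcal F_\sigma\cap\{y_0=0\}$ if $\tau=-1$. On that face $F_{\bar c}=f$, so the point is $z^{+,+}$ or $z^{-,-}$, respectively. ⋄

## 5. Lower Bounds for the Elastic Mode.

THEOREM 5.1. *Fix a rational $\kappa>1$ and a language $\mathcal L$ in PSPACE. From a string $\xi$ one can compute in polynomial time a rational instance of (MPCC) and a rational $K_0>0$ with the following properties.*

1. *The condition number of $H$ is at most $\kappa$, and a regular path exists.*
2. *The instance has exactly four local minima, all computable in polynomial time, and $f^*>0$.*
3. *If $\xi\in\mathcal L$, then $z^\infty$ is the unique global minimum. If $\xi\notin\mathcal L$, then*
$$
f(z^\infty)\ge\Big(1+\frac{(\kappa-1)^2}{16\kappa}\Big)f^* .
$$
4. *For every $K\in(0,K_0]$ and every descent solver, the algorithm of Table 1.1 returns $z^\infty$.*

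**Proof** Apply the construction of Section 4 to the network and clock of Lemma 3.1, which has $h_o=0$. Parts 1–3 follow from (4.4), Lemma 4.3 and Theorem 4.4. The hypotheses of Lemma 2.3 hold with $\omega=\delta^{2N+6}$ and $\Lambda=2^{\mathrm{poly}(n)}$. Part 4 follows with $K_0=\omega^3/(32\Lambda^4)$. ⋄

COROLLARY 5.2. *Fix $\kappa>1$. Given a rational instance of (MPCC) that is promised to satisfy $L/\mu\le\kappa$ and to have a regular path, it is PSPACE-complete to decide whether $z^\infty$ is a global minimum.*

**Proof** Hardness follows from Theorem 5.1, applied with a rational number in $(1,\kappa]$.

For membership, the rational functions of Subsection 2.1 have degree and bit size polynomial in the input. Each breakpoint can be stored as a polynomial with an isolating interval. Comparisons of breakpoints, and signs and limits of these functions at a breakpoint, can be evaluated in polynomial time.

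Start at $c=0$ with the minimum of $f$ on the orthant. At each breakpoint, enumerate all index sets to find the next breakpoint. Then find a set $\mathcal I$ for which $z^{\mathcal I}$ is stationary on the intervening interval and has the current point as its limit at the left endpoint. By Lemma 2.1, such a set exists, and any such set describes the path on that interval.

Only the current breakpoint and index set need to be kept. The last, unbounded interval gives $z^\infty$. We compute $f^*$ by solving the $2^m$ convex programs on the maximal feasible faces, one at a time. All of this takes polynomial space. ⋄

COROLLARY 5.3. *For every fixed $\kappa>1$, there are instances of (MPCC) with arbitrarily large $m$ and $L/\mu\le\kappa$ whose regular path changes its active set $2^{\Omega(m)}$ times.*

**Proof** Take two latches $1$ and $o$, with $h_1=1$, $h_o=0$ and $W_{1o}=1$. Switch latch $1$ on and off $2^r$ times. Then switch on $1$, switch on $o$, and switch off $1$. The clock construction of Lemma 3.1, with $P=2$, has $N$ bounded by a constant times $r$. Apply Theorem 4.4. ⋄

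**Discussion**

- For rational $c<\mu$, the point $z(c)$ solves a convex quadratic program and is computable in polynomial time. For $c\ge\kappa\mu$, it equals $z^\infty$. The problem thus passes from polynomial time to PSPACE-hardness within an arbitrarily small relative range of the penalty parameter.
- We have $(\kappa+1)/2\le8\,\big(1+(\kappa-1)^2/(16\kappa)\big)$. Theorem 2.2 therefore gives the worst-case ratio on regular paths up to a factor of 8. We do not determine the exact constant.
- Multiplying $f$ by a number of polynomial bit size makes part 4 of Theorem 5.1 hold with $c_0=K=1$. The increments remain exponentially small relative to $\|H\|$, and the variables have exponentially different magnitudes. We make no claim for coarse updates or for randomly perturbed data.
- Each $z(c)$ is also a strict local minimum of $f$ subject to $z\ge0$ and $y^Tw\le q(z(c))$. The same curve is thus a solution path of the regularization that relaxes the aggregated complementarity constraint.
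- Our results are consistent with [2, Theorem 3.3], which concerns minima that need a very large penalty. In our instances the penalty needed at the end of the path is at most $c_-=(\kappa+1)/2$.

## 6. Conclusions.

For nearest point problems with complementarity constraints that have a regular path, increasing the penalty gradually gives a global guarantee: the final value is at most $(\kappa+1)/2$ times the optimal one. A loss proportional to $\kappa$ can occur, so this guarantee can be improved by at most a constant factor.

Regularity of the path, good conditioning of the objective, and a small number of local minima do not make the outcome easy to compute. Deciding which of four known minima is reached is PSPACE-complete. Unless P = PSPACE, every polynomial-time rule for accelerating the penalty updates must therefore, on some instance, fail to return the minimum that gradual updates select.
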